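# Muon Learns Features from Gradient Noise

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note asks whether Muon can find features that SGD cannot find from a comparable amount of data. The working draft [Anonymous] compares the two optimizers on Gaussian multi-index teachers through their one-step drifts near alignment. Here we follow whole trajectories from a random start, for teachers whose population gradient is almost uninformative there.

We study momentum-free Muon [Jordan et al., 2024] with two additions. The gradient contains a small ridge term, and the weight matrix is rescaled to a fixed Frobenius norm after each step. The ridge penalty is constant on this sphere, so it does not change the objective. For SGD it only changes the step size.

For Muon its effect is very different. The polar step divides the batch gradient $G$ by $(G^\top G)^{1/2}$, and this matrix is governed by the covariance of the gradient *noise*. The ridge therefore shrinks noisy input directions more slowly than the others, and the rescaling makes them grow. For Hermite teachers, the noisy directions are exactly the teacher's features.

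**Scope and contributions (informal).** The input dimension is $p$, and the student has a smooth odd activation such as $\tanh$. Its width and Muon's batch size are $p\,\mathrm{polylog}(p)$, and its initialization is centered and orthogonal. The teacher has no odd Hermite component of degree below $k$, where $k\ge5$.

- **Muon.** In $\mathrm{polylog}(p)$ steps, using $p\,\mathrm{polylog}(p)$ fresh samples, Muon recovers the whole subspace on which $\mathbb E[y^2xx^\top]$ exceeds $\mathbb E[y^2]$. The neurons reach mean squared overlap $1/\mathrm{polylog}(p)$ with every direction in it.
- **SGD.** For small output scale, every batch size, and every step-size schedule bounded by $\sqrt{B/p}$, all squared overlaps stay below $\mathrm{polylog}(p)/p$ for $p^{k-1}/\mathrm{polylog}(p)$ samples. The gap is an arbitrarily large power of $p$. For even teachers under the correlation loss it is superpolynomial.
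- **AGOP structure.** We compute the mean Muon step. For a teacher of pure Hermite degree, the noise covariance in its preconditioner is the identity plus twice the teacher's average gradient outer product (AGOP).
- **Mean-isotropy.** The bulk of the weights stays isotropic while the teacher directions grow by a factor $\sqrt p/\mathrm{polylog}(p)$.

We do not prove overlap of constant order. We also do not treat momentum or decoupled weight decay.

Both algorithms use the batch gradient $G_t$ defined in (1), computed on a fresh batch.

> **Algorithm 1** Projected Muon
>
> **for** $t=0,\dots,T-1$ **do**
> $\quad Q_t\leftarrow\mathrm{Polar}(G_t)=G_t(G_t^\top G_t)^{-1/2}$ (pseudo-inverse if needed)
> $\quad W_{t+1}\leftarrow\sqrt m\,(W_t-\eta Q_t)/\|W_t-\eta Q_t\|_F$

> **Algorithm 2** Projected SGD
>
> **for** $t=0,\dots,T-1$ **do**
> $\quad W_{t+1}\leftarrow\sqrt m\,(W_t-\eta_tG_t)/\|W_t-\eta_tG_t\|_F$

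**Earlier work.** The $p^{k-1}$ barrier for online SGD is due to Ben Arous et al. [2021]; see also Barzilai and Shamir [2026]. Other algorithms are known to avoid it. These include spectral estimators with transformed labels [Mondelli and Montanari, 2019; Damian et al., 2024], and SGD with batch reuse or layer-wise updates [Lee et al., 2024; Tsiolis et al., 2025]. Our contribution is that orthogonalization produces such an estimator inside the weights, in one pass and with the labels unchanged.

Related analyses of Muon concern anisotropic phase retrieval [Braun et al., 2026], associative memory [Kim et al., 2026], and preconditioning at finite batch size [Paquette et al., 2026; Chen et al., 2026]. Loshchilov and Hutter [2019] observed that a ridge term inside Adam decays coordinates with large gradients more slowly. The mechanism here is a matrix version of that effect.

## 2 Problem Setting: Multi-index Teacher–Student

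### 2.1 Setup/Model/Notation

Let $x\sim\mathcal N(0,I_p)$ and $z=U^\top x$, where $U\in\mathbb R^{p\times r}$ has orthonormal columns. The law of $y$ given $x$ depends only on $z$. The rank $r$ and the law of $(z,y)$ are fixed as $p\to\infty$.

The student has weights $W\in\mathbb R^{m\times p}$ with rows $w_j$, and output scale $\alpha\in[0,1]$:
$$f_W(x)=\frac\alpha m\sum_{j=1}^m\phi(w_j^\top x).$$
Write $c_W(x)=\phi'(Wx)\in\mathbb R^m$. The batch gradient of the squared loss, multiplied by $m/\alpha$ and with a ridge term added, is
$$G=\frac1B\sum_{b=1}^B\big(f_W(x_b)-y_b\big)\,c_W(x_b)\,x_b^\top+\lambda W.\tag{1}$$
The case $\alpha=0$ is the correlation loss.

For a fixed exponent $a>0$, put
$$\ell=\log p,\qquad m=\lceil p\,\ell^a\rceil,\qquad\beta=\sqrt{p/m},\qquad\mathbf e=\mathbf 1_m/\sqrt m.$$
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Matrix error terms are in operator norm.

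Constants $c,C$ depend only on $\phi$, $k$ and the law of $(z,y)$. The symbol $\widetilde O$ hides a factor $\ell^C$ with $C$ **independent of $a$**. Thus $\widetilde O(\beta^{1/2})=o(1)$ once $a$ is large. Every negative power of $p$ is eventually smaller than every power of $\beta$.

"With overwhelming probability" (w.o.p.) means with probability $1-p^{-\omega(1)}$. The variables whose expectations we take have polynomially bounded moments. Discarding an event of probability $p^{-\omega(1)}$ therefore changes these expectations by $p^{-\omega(1)}$, and we omit such terms.

### 2.2 Assumptions

**Assumption 1** (Labels). $\mathbb Ey^2=1$, and $\|y\|_{L^q}\le Cq^C$ for all $q\ge1$.

**Assumption 2** (No low-degree signal). For an integer $k\ge5$, we have $\mathbb E[yP(z)]=0$ for every odd polynomial $P$ of degree less than $k$.

**Assumption 3** (Student activation). $\phi$ is odd and smooth, $\phi'>0$, and $\phi$ and each of its derivatives are bounded.

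**Assumption 4** (Centered orthogonal initialization). $W_0=V_0/\beta$, where $V_0$ is uniform among the matrices with $V_0^\top V_0=I_p$ and $V_0^\top\mathbf e=0$.

Define the noise covariance
$$\Sigma=\mathbb E[y^2xx^\top]=I_p+UK_\star U^\top,\qquad K_\star=\mathbb E[y^2(zz^\top-I_r)].$$
Since $\mathbb E[y^2zz^\top]\succ0$, we have $\Sigma\succeq cI$. Rotate $U$ so that $K_\star=\mathrm{diag}(\kappa_1,\dots,\kappa_r)$. Let $U_+$ consist of the columns with $\kappa_i>0$, and let $P_+=U_+U_+^\top$.

### 2.3 Standard tools

We use the Gaussian Poincaré inequality, Gaussian concentration, and the following two results.

*Matrix Freedman* [Tropp, 2011]. Suppose $d_1\times d_2$ martingale differences have norm at most $R$, and both predictable quadratic variations have norm at most $v$. Then some partial sum has norm at least $u$ with probability at most $(d_1+d_2)\exp(-u^2/(2v+2Ru/3))$. When the hypotheses hold w.o.p., we apply this after truncating and stopping.

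*Polar perturbation* [Li, 1995]. If $A$ and $A'$ have full column rank and all their singular values are at least $\sigma$, then
$$\|\mathrm{Polar}(A)-\mathrm{Polar}(A')\|\le2\|A-A'\|/\sigma.\tag{2}$$

## 3 Separation in feature alignment

**Theorem 1** (Muon). *Let Assumptions 1–4 hold, and suppose $K_\star$ has a positive eigenvalue. Fix $a$ larger than a constant depending only on $\phi$ and the law of $(z,y)$. Run Algorithm 1 with any $\alpha\in[0,1]$ and*
$$B=m,\qquad\lambda=\beta/\ell,\qquad\eta=\beta^3.$$
*There is a deterministic $T=O(\ell^{2a+2})$ such that, with probability $1-o(1)$:*

*(i) $\frac1m\sum_j(w_{j,T}^\top u)^2\ge\ell^{-6a}$ for every unit vector $u\in\operatorname{im}(U_+)$;*

*(ii) $\|W_T(I-P_+)\|\le\frac C\ell\,\sigma_{\min}(W_TU_+)$.*

The run uses $O(p\,\ell^{3a+2})$ samples. By (ii), the leading right singular subspace of $W_T$, of the same dimension as $\operatorname{im}(U_+)$, is within angle $O(1/\ell)$ of $\operatorname{im}(U_+)$.

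In Algorithm 2, a ridge with $\eta_t\lambda<1$ only replaces $\eta_t$ by $\eta_t/(1-\eta_t\lambda)$. We therefore set $\lambda=0$ there.

**Theorem 2** (SGD). *Let Assumptions 1–4 hold, and let $0\le\alpha\le p^{-k}$. Run Algorithm 2 with any batch size $B$ and any steps $0\le\eta_t\le\sqrt{B/p}$, where $\eta_t$ may depend on earlier batches. With probability $1-o(1)$,*
$$\max_j\|U^\top w_{j,t}\|^2\le\ell^C/p\qquad\text{for all }t\text{ with }tB\le p^{k-1}/\ell^C.$$

**Corollary 1** (Hermite teachers). *Let $y=\sigma_\star(z)+\xi$ satisfy Assumption 1, with $\xi$ centered and independent of $x$. Suppose $\sigma_\star$ is a combination of Hermite polynomials of total degree exactly $k\ge5$ and depends on all $r$ directions. Then*
$$\Sigma=I_p+2\,U\,\mathbb E[\nabla\sigma_\star\nabla\sigma_\star^\top]\,U^\top,\qquad U_+=U.$$
*Under the conditions of Theorems 1 and 2, Muon therefore recovers the entire teacher subspace from $p\,\mathrm{polylog}(p)$ samples, while SGD stays unaligned for $p^{k-1}/\mathrm{polylog}(p)$ samples.*

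*Proof.* Assumption 2 follows from Hermite orthogonality. Stein's identity gives
$$K_\star=\mathbb E\nabla^2(\sigma_\star^2)=2\mathbb E[\nabla\sigma_\star\nabla\sigma_\star^\top]+2\mathbb E[\sigma_\star\nabla^2\sigma_\star].$$
The last term vanishes because $\nabla^2\sigma_\star$ has degree $k-2$. The first is positive definite because no directional derivative of $\sigma_\star$ vanishes identically. □

**Remark 1** (The information is in the noise). Let $\alpha=0$, and suppose $(z,y)$ and $(-z,y)$ have the same law. Then $\mathbb EG=\lambda W$ for every $W$, so Algorithm 1 with population gradients never leaves $W_0$. Theorem 2 holds for every $k$, and it still holds after any label transformation that preserves Assumption 1. Yet mini-batch Muon recovers $U_+$.

## 4 AGOP structure of the Muon step

In Sections 4, 5 and 7 we take $B=m$ and rescale the weights. Put
$$V=\beta W,\qquad\rho=1/\ell,\qquad\theta=\beta\eta=\beta^4,\qquad d(V)=\|V-V_0\|_F/\sqrt p,$$
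and let $s^2=\operatorname{Var}\phi'(g)>0$ for $g\sim\mathcal N(0,1)$. Then $\lambda W=\rho V$, and Algorithm 1 reads
$$V_{t+1}=\nu_t(V_t-\theta Q_t),\qquad\nu_t=\sqrt p/\|V_t-\theta Q_t\|_F.$$

For a vector-valued function $c$, define the noise matrix
$$N[c]=-\frac1m\sum_{b=1}^m\Big(y_bc(x_b)x_b^\top-\mathbb E[y\,c(x)x^\top]\Big).$$
The gradient splits as
$$G=\rho V+N[c_W]+G^{\rm t}+G^{\rm s},\tag{3}$$
with teacher term $G^{\rm t}=-\mathbb E[y\,c_W(x)x^\top]$ and student term $G^{\rm s}=\frac1m\sum_bf_W(x_b)c_W(x_b)x_b^\top$.

Call $V$ *regular* if
$$V=V_0+V_0UDU^\top+\Delta,\qquad\|D\|=\widetilde O(1),\qquad\|\Delta\|\le\beta^{3/2}.$$
A regular $V$ has $\|V\|=\widetilde O(1)$ and $d(V)\le2\beta^{3/2}$. Expectations below are over the batch, with the weights fixed. We work on the initialization event of Lemma 2.

**Theorem 3** (Mean Muon step). *Let $\Phi(A)=A(A^\top A+s^2\Sigma)^{-1/2}$. For regular $V$,*
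$$\mathbb E\,\mathrm{Polar}(G)=\Phi\big(\rho(I-\mathbf e\mathbf e^\top)V\big)+\widetilde O\big(\beta^2+d(V)\big).$$

The matrix $\Phi(A)$ is the top block of the polar factor of $\binom{A}{s\Sigma^{1/2}}$. By (2), $\Phi$ is $C$-Lipschitz in operator norm. The proof of Theorem 3 needs four lemmas.

### 4.1 Teacher term, initialization and noise

**Lemma 1** (Teacher term). *For every $w\in\mathbb R^p$,*
$$\|\mathbb E[y\phi'(w^\top x)x]\|\le C\min(1,\|U^\top w\|^{k-1}).$$

*Proof.* The bound $C$ follows from Cauchy–Schwarz. Put $\mu=U^\top w$ and $x_\perp=x-Uz$, and expand $\phi'(\mu^\top z+w^\top x_\perp)$ in $\mu^\top z$. The term of order $i\le k-2$ contributes a multiple of
$$U\,\mathbb E[y(\mu^\top z)^iz]\;\mathbb E\phi^{(i+1)}(w^\top x_\perp)+\mathbb E[y(\mu^\top z)^i]\;\mathbb E[\phi^{(i+1)}(w^\top x_\perp)x_\perp].$$
In each product, either the first factor vanishes by Assumption 2 or the second vanishes by parity. Tested against a unit vector, the Taylor remainder is at most $C\|\mu\|^{k-1}$. □

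**Lemma 2** (Initialization). *With probability $1-o(1)$:*

*(a) $w_{i,0}^\top w_{j,0}=\delta_{ij}+\widetilde O(p^{-1/2})$ and $\|U^\top w_{j,0}\|=\widetilde O(p^{-1/2})$ for all $i,j$;*

*(b) $\|\Lambda V_0\|^2\le C\beta^2\|\Lambda\|^2+\frac{C\ell}m\|\Lambda\|_F^2$ for every diagonal $\Lambda$;*

*(c) $\operatorname{Var}(u^\top c_{W_0}(x))\le C\ell$ for every unit $u\perp\mathbf e$.*

*Proof.* For a fixed unit $v\perp\mathbf e$, the vector $V_0^\top v$ is distributed as $p$ coordinates of a uniform unit vector in $\mathbb R^{m-1}$. Concentration, polarization and a union bound give (a).

Realize $W_0$ as $\mathcal Z^{\rm c}\mathsf B$. Here $\mathcal Z$ has independent rows $g_j\sim\mathcal N(0,I/p)$, the matrix $\mathcal Z^{\rm c}$ has rows $g_j-\bar g$, and the whitening matrix satisfies $\|\mathsf B\|\le2$. Let $\Pi_J$ be the coordinate projector onto a set $J$ of rows. Gaussian norm bounds and a union bound give $\|\Pi_JV_0\|^2\le C(p+|J|\ell)/m$ for all $J$. Since $\Lambda^2=\int_0^{\|\Lambda\|^2}\Pi_{\{j:\Lambda_{jj}^2>\tau\}}\,d\tau$, this gives (b).

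For (c), expand $\operatorname{Cov}(\phi'(w_{i,0}^\top x),\phi'(w_{j,0}^\top x))$ in $w_{i,0}^\top w_{j,0}$ by Price's theorem. The linear term vanishes because $\phi''$ is odd. For $i\ne j$ the covariance is
$$\tfrac12(\mathbb E\phi'''(g))^2(w_{i,0}^\top w_{j,0})^2+\widetilde O(p^{-3/2}).$$
The variance in (c) is therefore at most $C+C\|\sum_ju_jw_{j,0}w_{j,0}^\top\|_F^2$. Since $\sum_ju_j=0$,
$$\Big\|\sum_ju_jw_{j,0}w_{j,0}^\top\Big\|_F\le4\Big\|\sum_ju_j(g_jg_j^\top-I/p)\Big\|_F+8\|\mathcal Z\|\|\bar g\|.$$
The last term is $o(1)$. The vectors $\operatorname{vec}(g_jg_j^\top-I/p)$ are independent, have norm at most $2$ w.o.p., and have covariance at most $2p^{-2}I$. Matrix Freedman bounds the sum of their outer products by $C\ell$, which proves (c). □

**Lemma 3** (Noise matrices). *Let $c$ take values in $\mathbb R^{m'}$ with $m'\le m$. Let $\Gamma=\mathbb E[cc^\top]$, and suppose $\|c(x)\|\le\kappa\sqrt m$ w.o.p. Then $N=N[c]$ satisfies*
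$$\|\mathbb EN^\top N\|=\widetilde O(\operatorname{tr}\Gamma/m),\qquad\|\mathbb ENN^\top\|=\widetilde O(\beta^2\|\Gamma\|).$$
*W.o.p., $N$ and all its partial sums have norm $\widetilde O\big(\sqrt{\operatorname{tr}\Gamma/m}+\beta\sqrt{\|\Gamma\|}+\beta\kappa\big)$.*

*Proof.* The two second moments are at most $\frac1m\mathbb E[y^2\|c\|^2xx^\top]$ and $\frac1m\mathbb E[y^2\|x\|^2cc^\top]$. For a fixed unit $v$, w.o.p. $y^2(v^\top x)^2=\widetilde O(1)$ and $y^2\|x\|^2=\widetilde O(p)$. This gives the first claim. Also $\|y\,c\,x^\top\|/m=\widetilde O(\beta\kappa)$ w.o.p., so matrix Freedman gives the second. □

### 4.2 The gradient without its mean mode

The mean $\bar c=\mathbb Ec_W$ produces one very large singular value of $G$. We remove it first. Define
$$\bar u=\bar c/\|\bar c\|,\qquad\Pi=I-\bar u\bar u^\top,\qquad s_W^2=\mathbb E\|\Pi c_W\|^2/m,$$
$$A=\rho\Pi V,\qquad N_\circ=N[\Pi c_W],\qquad G_\circ=A+N_\circ,$$
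$$M=G_\circ^\top G_\circ,\qquad\bar M=A^\top A+s_W^2\Sigma.$$

**Lemma 4** (Reference gradient). *For regular $V$:*

*(i) $\|\bar u-\mathbf e\|+|s_W-s|\le Cd(V)+\widetilde O(p^{-1/2})$, and $\|\bar c\|\asymp\sqrt m$;*

*(ii) $\Gamma=\mathbb E[\Pi c_Wc_W^\top\Pi]$ has norm $\widetilde O(1)$;*

*(iii) $\mathbb EM=\bar M+\widetilde O(p^{-1/2})$, and w.o.p. $M=\bar M+\widetilde O(\beta)$;*

*(iv) $\mathbb E\,\mathrm{Polar}(G_\circ)=A\bar M^{-1/2}+\widetilde O(\beta^2)$.*

*Proof.* (i) The mean and variance of $\phi'(w^\top x)$ are Lipschitz functions of $\|w\|$. By Lemma 2(a), the row norms differ from $1$ by at most $d(V)+\widetilde O(p^{-1/2})$ in root mean square. By Poincaré, the projection $\Pi$ removes at most $C\|W\|^2=\widetilde O(m/p)$ from the total variance of $c_W$. These facts give (i).

(ii) Since $\Pi\bar c=0$, it suffices to bound $\operatorname{Var}(u^\top c_W)$ for unit $u\perp\bar u$. By (i), $|u^\top\mathbf e|\le C\beta^{3/2}$. By Poincaré, $\operatorname{Var}(\mathbf e^\top c_{W_0})\le C\beta^{-2}$. Lemma 2(c) then gives $\operatorname{Var}(u^\top c_{W_0})\le C\ell$.

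Write $\Lambda_W=\operatorname{diag}\phi''(Wx)$. Poincaré gives
$$\operatorname{Var}\big(u^\top(c_W-c_{W_0})\big)\le2\mathbb E\|W_0^\top(\Lambda_W-\Lambda_{W_0})u\|^2+2\mathbb E\|(W-W_0)^\top\Lambda_Wu\|^2.$$
By Lemma 2(b), the first term is at most $C+C\ell\beta^{-2}d(V)^2=O(1)$. In the second term, $\Delta$ contributes $O(\beta)$.

The part $V_0UDU^\top$ contributes $\widetilde O(1)\,\mathbb E\|\sum_ju_j\phi''(w_j^\top x)U^\top w_{j,0}\|^2$. The sum is odd in $x$, so it has mean zero. Poincaré bounds this contribution by $\widetilde O(\|W\|^2\max_j\|U^\top w_{j,0}\|^2)=o(1)$.

(iii) The function $\|\Pi c_W(x)\|/\sqrt m$ is bounded and $\widetilde O(p^{-1/2})$-Lipschitz. Also $\|\mathbb E[y\,\Pi c_Wx^\top]\|=\widetilde O(1)$ by (ii). Hence $\mathbb EN_\circ^\top N_\circ=s_W^2\Sigma+\widetilde O(p^{-1/2})$, which gives the claim on $\mathbb EM$.

The vector $A^\top\Pi c_W\in\mathbb R^p$ has covariance $\widetilde O(1)$. Lemma 3 therefore gives $\|A^\top N_\circ\|=\widetilde O(\beta)$ w.o.p.

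Write $N_\circ=\sum_b\xi_b$, with partial sums $N_{<b}$ of norm $\widetilde O(1)$. Then
$$N_\circ^\top N_\circ-\mathbb EN_\circ^\top N_\circ=\sum_b(\xi_b^\top\xi_b-\mathbb E\xi_b^\top\xi_b)+\sum_b(N_{<b}^\top\xi_b+\xi_b^\top N_{<b}).$$
The first sum has increments and variance $\widetilde O(\beta^2)$. The martingale $\sum_bN_{<b}^\top\xi_b$ has increments $\widetilde O(\beta)$. Its two predictable variations have norms at most
$$\widetilde O(\beta^2\|\Gamma\|)\max_b\|N_{<b}\|^2\qquad\text{and}\qquad\widetilde O(1/m)\max_b\operatorname{tr}(N_{<b}^\top\Gamma N_{<b}).$$
Both are $\widetilde O(\beta^2)$, so matrix Freedman proves (iii).

(iv) We have $\bar M\succeq cI$. Taylor expansion of the inverse square root gives, w.o.p.,
$$M^{-1/2}=\bar M^{-1/2}+\mathcal L(M-\bar M)+\widetilde O(\beta^2),$$
where $\mathcal L$ is a deterministic linear map of norm $O(1)$. Thus $AM^{-1/2}$ has mean $A\bar M^{-1/2}+\widetilde O(\beta^2)$.

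Next, $N_\circ\bar M^{-1/2}$ has mean zero. For unit vectors $u,v$, Lemma 3 gives
$$\mathbb E\big|u^\top N_\circ(M^{-1/2}-\bar M^{-1/2})v\big|\le\widetilde O(\beta)\,\mathbb E\|N_\circ^\top u\|=\widetilde O(\beta^2).$$
All these expectations are taken on the event in (iii). Off that event, the polar factor has norm at most $1$. □

### 4.3 Proof of Theorem 3

Let $X=[x_1,\dots,x_m]$, so that $\|X\|\le C\sqrt m$ w.o.p. The function $f_W$ is odd and $C\|V\|/\sqrt p$-Lipschitz. Hence, for any $V$, w.o.p.
$$\max_b|f_W(x_b)|=\widetilde O(\|V\|/\sqrt p).\tag{4}$$

**Step 1 (Teacher and student terms).** Lemma 1 with $k\ge5$ and Lemma 2(a) give
$$\|G^{\rm t}\|_F\le C\Big(\sum_j\|U^\top w_j\|^8\Big)^{1/2}\le C\|\Delta U/\beta\|_F^4+\widetilde O(\sqrt m/p^2)=O(\beta^2).$$
By Lemma 4(ii) and matrix Freedman, the matrix with columns $\Pi c_W(x_b)$ has norm $\widetilde O(\sqrt m)$. With (4), this gives $\|\Pi G^{\rm s}\|=\widetilde O(p^{-1/2})$.

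Put $h=G^\top\bar u$ and $G_\bullet=G_\circ+\bar uh^\top$. Then $G=G_\bullet+O(\beta^2)$ and $G_\bullet^\top G_\bullet=M+hh^\top\succeq cI$ w.o.p. By (2), it suffices to study $Q_\bullet=\mathrm{Polar}(G_\bullet)$.

**Step 2 (The mean mode points in a random direction).** Gaussian concentration gives $\bar u^\top c_W(x_b)=\|\bar c\|+\widetilde O(\beta^{-1})$. Together with (4),
$$h=-\frac{\|\bar c\|}{\sqrt m}\,h_0+\widetilde O(\beta^{-1}),\qquad h_0=\frac1{\sqrt m}\sum_by_bx_b.$$
The vector $h_0$ has mean zero by Assumption 2. Given the labels, its component orthogonal to $U$ is Gaussian with variance $\frac1m\sum_by_b^2$ in each coordinate. So for each fixed unit $v$, w.o.p.,
$$\|h\|\ge c\sqrt p,\qquad|\hat h^\top v|=\widetilde O(\beta^{-1}p^{-1/2}),\qquad\text{where }\hat h=h/\|h\|.\tag{5}$$

The vector $Q_\bullet^\top\bar u=(M+hh^\top)^{-1/2}h$ has norm at most $1$. By Jensen's inequality, its inner product with $\hat h$ is at least $\|h\|(\|h\|^2+\|M\|)^{-1/2}=1-\widetilde O(1/p)$. It therefore equals $\hat h+\widetilde O(p^{-1/2})$. By (5), $\|\mathbb EQ_\bullet^\top\bar u\|\le\beta^2$.

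**Step 3 (Effect on the other modes).** Let $R_\tau=(M+\tau^2)^{-1}$ and $\bar R_\tau=(\bar M+\tau^2)^{-1}$. The identity $M^{-1/2}=\frac2\pi\int_0^\infty R_\tau\,d\tau$ and the Sherman–Morrison formula give, for fixed unit $u,v$,
$$u^\top\big(\Pi Q_\bullet-\mathrm{Polar}(G_\circ)\big)v=-\frac2\pi\int_0^\infty\frac{(u^\top G_\circ R_\tau h)(h^\top R_\tau v)}{1+h^\top R_\tau h}\,d\tau.$$
The denominator is at least $\|h\|^2/(\|M\|+\tau^2)$. By Lemma 4(iii),
$$|\hat h^\top R_\tau v|\le|\hat h^\top\bar R_\tau v|+\frac{\widetilde O(\beta)}{1+\tau^2},$$
$$|u^\top G_\circ R_\tau\hat h|\le|u^\top A\bar R_\tau\hat h|+\frac{\widetilde O(\beta)+C\|N_\circ^\top u\|}{1+\tau^2}.$$
By (5) and Lemma 3, both right sides have $L^2$ norm $\widetilde O(\beta)/(1+\tau^2)$. The integral thus has expected absolute value $\widetilde O(\beta^2)$.

**Step 4 (Assemble).** Lemma 4(iv) now gives $\mathbb E\,\mathrm{Polar}(G)=A\bar M^{-1/2}+\widetilde O(\beta^2)$. Replace $\bar u$ by $\mathbf e$ and $s_W$ by $s$. By Lemma 4(i), and (2) applied to the stacked matrices, this costs $\widetilde O(d(V)+p^{-1/2})$. □

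## 5 Mean-isotropy on growing horizons

The iterates stop being regular once the teacher directions are large. We now show that the bulk nevertheless stays near $V_0$ and keeps shrinking at the same rate. Define
$$\gamma=\frac\rho{\sqrt{\rho^2+s^2}},\qquad Z_t=\prod_{i<t}\nu_i,\qquad T=\Big\lfloor\frac{\log(\beta^5\sqrt p)}{\gamma\theta}\Big\rfloor.$$
Note that $\gamma\asymp1/\ell$ and $\theta T\asymp\ell^2$.

**Theorem 4** (Mean-isotropy persists). *W.o.p., for all $t\le T$,*
$$d(V_t)=\widetilde O(\beta^2),\qquad\log Z_t=\gamma\theta t+\widetilde O(\beta^2).$$

We split $V_t$ into a bulk, controlled in operator norm, and an outlier part, controlled in Frobenius norm. The next lemma, a variant of the argument of Davis and Kahan [1970], keeps the two errors apart.

**Lemma 5** (Polar perturbation). *Let $G_\circ=Q_\circ S$ be the polar decomposition of a matrix of full column rank. Suppose $S=\sigma I+E+R'$ with $\|E\|\le\sigma/2$. Let $Q=\mathrm{Polar}(G_\circ+F+R)$, where $R$ and $R'$ have rank at most $q$. Then there is a matrix $\Xi$ such that*
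$$\|(Q-Q_\circ)v\|\le\tfrac2\sigma\|Fv\|+\|\Xi v\|\quad\text{for all }v,$$
$$\|\Xi\|_F\le C\big(\sqrt q+\sigma^{-1}\|F^\top Q_\circ\|_F+\sigma^{-2}\|E\|\|F\|_F\big).$$

*Proof.* Put $G=G_\circ+F+R$ and $\mathcal G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. Let $P$ be the spectral projector of $\mathcal G$ onto $(-\infty,0]$, and let $Y=P\binom{Q_\circ}I$. The top block of $(I-\operatorname{sign}\mathcal G)\binom{Q_\circ}I$ is $Q_\circ-Q$. Hence $\|(Q-Q_\circ)v\|\le2\|Yv\|$.

Direct multiplication gives
$$(\mathcal G-\sigma)Y=YE+P\binom F{F^\top Q_\circ}+(\text{a matrix of rank at most }3q).$$
Apply $\mathcal B=(\mathcal G-\sigma)^{-1}P$, with the inverse taken on the range of $P$, so that $\|\mathcal B\|\le1/\sigma$. Let $P'$ project onto the range of the resulting low-rank term. Then
$$Y=P'Y+(I-P')\mathcal B\Big(YE+\binom F{F^\top Q_\circ}\Big).$$
Since $\|Y\|\le\sqrt2$, we have $\|P'Y\|_F\le\sqrt{6q}$. It follows that $\|Y\|_F\le C(\sqrt q+\|F\|_F/\sigma)$. Take $\Xi$ to be twice the right side, with the upper block $F$ replaced by zero. □

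**Lemma 6** (One step with outliers). *Let $V=V^{\rm b}+L$ and $\|V\|_F^2=p$, where $\|V^{\rm b}-V_0\|\le\delta\le\beta^{3/2}$ and $\|L\|_F\le\beta^3\sqrt p$. There are a scalar $\gamma'=\gamma+O(\rho\delta)+\widetilde O(p^{-1/2})$ and a bound $\epsilon=C\rho^3\delta+\widetilde O(\beta^2)$ such that*
$$\mathbb E\,\mathrm{Polar}(G)=\gamma'V^{\rm b}+D_1+D_2,$$
*where*
$$\|D_1\|\le\epsilon,\qquad\|D_2\|_F=\widetilde O\big(\|L\|_F+\beta^{-1}\|V\|\big),$$
$$\langle L,D_2\rangle\ge-2\epsilon\|L\|_*-\|L\|_F\,\widetilde O\big(\beta\|L\|_F+\beta^{-1}\|V\|\big).\tag{6}$$

*Proof.* Form $G_\circ$, $A$ and $\bar M$ from the regular matrix $V^{\rm b}=\beta W^{\rm b}$, using the same batch.

**Step 1 (Reference mean).** Lemma 4(i) gives $A^\top A=\rho^2I+O(\rho^2\delta)+\widetilde O(1/p)$. Set $\sigma^2=\rho^2+s_{W^{\rm b}}^2$ and $\gamma'=\rho/\sigma$. By Lemma 4(iv), $\mathbb E\,\mathrm{Polar}(G_\circ)$ equals $\gamma'V^{\rm b}$, plus a bounded matrix of rank at most $r+1$, plus $O(\rho^3\delta)+\widetilde O(\beta^2)$.

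**Step 2 (Light and heavy rows).** Let $l_j$ be the rows of $L/\beta$. Then $\sum_j\|l_j\|^2=\beta^{-2}\|L\|_F^2\le\beta^6m$. The set $J=\{j:\|l_j\|>\beta^2\}$ therefore has at most $p$ elements.

Up to a constant vector, $c_W-c_{W^{\rm b}}=c^{(1)}+c^{(2)}+c^{(3)}$, where:

- for $j\notin J$, $c^{(1)}_j$ is the centered version of $\phi''(w_j^{{\rm b}\top}x)\,l_j^\top x$;
- for $j\notin J$, $c^{(2)}_j$ is the Taylor remainder, bounded by $C(l_j^\top x)^2$;
- for $j\in J$, $c^{(3)}_j$ is the whole difference, bounded by $C|l_j^\top x|$.

All other entries are zero. Write $N_i=N[c^{(i)}]$.

For a unit $u$, the gradient of $u^\top c^{(1)}$ is
$$\sum_{j\notin J}u_j\phi'''(w_j^{{\rm b}\top}x)(l_j^\top x)\,w_j^{\rm b}+\sum_{j\notin J}u_j\phi''(w_j^{{\rm b}\top}x)\,l_j.$$
The first sum has second moment at most $C\|W^{\rm b}\|^2\beta^4$. The second moment of the other is a quadratic form in the Hadamard product of $(l_i^\top l_j)_{i,j\notin J}$ with the covariance of $\phi''(W^{\rm b}x)$. Schur's inequality and Poincaré give the same bound for it.

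Thus $\|\operatorname{Cov}c^{(1)}\|\le C\beta^2$, and Lemma 3 yields
$$\|N_1\|=\widetilde O(\beta^2)\ \text{ w.o.p.},\qquad\mathbb E\|N_2\|_F^2=\widetilde O(\beta^4\|L\|_F^2),$$
$$\mathbb E\|N_3\|_F^2=\widetilde O(\|L\|_F^2),\qquad\|\mathbb EN_3^\top N_3\|=\widetilde O(\beta^6).$$
Lemma 1 gives $\|G^{\rm t}\|_F\le C\|WU\|_F\le C\beta^{-1}\|V\|$. By (4), w.o.p.,
$$\|G^{\rm s}\|_F\le C\|X\|\max_b|f_W(x_b)|=\widetilde O(\beta^{-1}\|V\|).$$

**Step 3 (Apply Lemma 5).** Let $G_\circ'=G_\circ+N_1$, with polar decomposition $Q_\circ'S$. By (2), $Q_\circ'=\mathrm{Polar}(G_\circ)+\widetilde O(\beta^2)$. By Lemma 4(iii), $S$ equals $\sigma I$, plus a matrix of rank at most $r$, plus $\widetilde O(\beta)$.

Since $|J|\le p$, Lemma 2(b) gives $\|\Pi_JA\|=\widetilde O(\beta)$. Lemmas 3 and 4(ii) give $\|\Pi_JN_\circ\|=\widetilde O(\beta)$. Therefore $\|\Pi_JQ_\circ'\|=\widetilde O(\beta)$ w.o.p. Because $N_3$ is supported on the rows in $J$,
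$$\|N_3^\top Q_\circ'\|_F=\widetilde O(\beta)\|N_3\|_F.$$

For $i\in\{0,1\}$, let $G^{(i)}=G-(1-i)\rho L$ and $Q^{(i)}=\mathrm{Polar}(G^{(i)})$. By (3),
$$G^{(i)}=G_\circ'+N_3+\big(N_2+G^{\rm t}+G^{\rm s}+i\rho L\big)+(\text{a matrix of rank at most }2).$$
Apply Lemma 5, square, and take expectations. The matrix $D=\mathbb E(Q^{(i)}-Q_\circ')$ satisfies $D^\top D\preceq\beta^4I+\Theta$ for some $\Theta\succeq0$ with
$$\sqrt{\operatorname{tr}\Theta}=\widetilde O\big((\beta+i)\|L\|_F+\beta^{-1}\|V\|\big).$$
Hence $D=\mathcal C\binom{\beta^2I}{\Theta^{1/2}}$ for a contraction $\mathcal C$. This writes $D$ as a matrix of operator norm at most $\beta^2$ plus a matrix of Frobenius norm at most $\sqrt{\operatorname{tr}\Theta}$. With Step 1 and $\|V\|\ge1$, we obtain $\mathbb EQ^{(i)}=\gamma'V^{\rm b}+D_1^{(i)}+D_2^{(i)}$, where
$$\|D_1^{(i)}\|\le\epsilon,\qquad\|D_2^{(i)}\|_F=\widetilde O\big((\beta+i)\|L\|_F+\beta^{-1}\|V\|\big).$$

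**Step 4 (Monotonicity).** The polar factor is a subgradient of the nuclear norm, so $\langle L,Q^{(1)}-Q^{(0)}\rangle\ge0$. Taking expectations gives
$$\langle L,D_2^{(1)}\rangle\ge\langle L,D_2^{(0)}\rangle-2\epsilon\|L\|_*.$$
The choice $D_1=D_1^{(1)}$, $D_2=D_2^{(1)}$ proves the lemma. □

*Proof of Theorem 4.* Let $\epsilon_1=\ell^{C_0}\beta^2$, with $C_0\ge1$, bound the $\widetilde O(\beta^2)$ term in Lemma 6. Set $\delta=\ell^3\epsilon_1$. For large $a$ we have $\delta\le\beta^{3/2}$, and the lemma holds with $\epsilon=C\epsilon_1$.

**Step 1 (The decomposition).** Start from $V_0^{\rm b}=V_0$ and $L_0=0$. Given $V_t=V_t^{\rm b}+L_t$, obtain $L^-$ from $L_t$ by replacing each singular value $\sigma$ with $(\sigma-2\theta\epsilon)_+$. Put $V^-=V_t-L^-$. Then
$$\|V^--V_t^{\rm b}\|\le2\theta\epsilon,\qquad\|L^-\|_F^2+4\theta\epsilon\|L^-\|_*\le\|L_t\|_F^2.\tag{7}$$
Apply Lemma 6 to $V^-+L^-$, and define
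$$L_{t+1}=\nu_t(L^--\theta D_2),\qquad V_{t+1}^{\rm b}=\nu_t\big(V^--\theta(Q_t-D_2)\big).$$
Stop at $T$, or at the first failure of
$$\|V_t^{\rm b}-V_0\|\le\delta/2,\qquad\|L_t\|_F\le\beta^3\sqrt p,\qquad|\log Z_t-\gamma\theta t|\le1/2.\tag{8}$$
Before stopping, $1/2\le Z_t\le2\beta^5\sqrt p$. The identity
$$V_t/Z_t=V_0-\theta\sum_{i<t}Q_i/Z_i\tag{9}$$
gives $\|V_t\|\le C\ell^2Z_t$. In particular $\|D_2\|_F=\widetilde O(\beta^3)\sqrt p$.

**Step 2 (Rescaling factor).** We have $\nu_t=1+\theta\langle V_t,Q_t\rangle/p+O(\theta^2)$. Writing $\mathbb E_t$ for the conditional expectation, Lemma 6 gives
$$\mathbb E_t\nu_t=1+\theta\gamma'+O(\theta\epsilon).$$
Since $|\log\nu_t|\le C\theta$, Azuma's inequality gives $\log Z_t=\gamma\theta t+\widetilde O(\beta^2)$.

**Step 3 (Bulk).** The identity in Lemma 6 implies $\|D_2\|\le C$, so the increments of $V_t^{\rm b}$ have norm $O(\theta)$. In their conditional mean, the growth $\theta\gamma'V^-$ from $\nu_t$ cancels the shrinkage $\theta\gamma'V^-$ from $Q_t$. What remains is $O(\theta\epsilon)$. Matrix Freedman gives
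$$\|V_t^{\rm b}-V_0\|\le C\theta T\epsilon+C\theta\ell\sqrt T\le C\ell^2\epsilon_1<\delta/4.$$

**Step 4 (Outliers).** Expand $\|L^--\theta D_2\|_F^2$. By (7), the nuclear-norm term in (6) is absorbed. The quantity $\chi_t=\|L_t\|_F/Z_t$ therefore satisfies
$$\chi_{t+1}^2\le\chi_t^2+\theta\,\widetilde O(\beta\chi_t^2+\beta^{-1}\chi_t)+\theta^2\,\widetilde O(\chi_t^2+\beta^{-2}).$$
Hence $\chi_{t+1}\le(1+\theta\,\widetilde O(\beta))\chi_t+\theta\,\widetilde O(\beta^{-1})$. Since $\theta T\le C\ell^2$, we get $\chi_t=\widetilde O(\beta^{-1})$, and so $\|L_t\|_F=\widetilde O(\beta^4)\sqrt p$.

These bounds hold w.o.p. up to and including the stopping time, and they strictly improve (8). The process therefore runs until $T$. Finally, $d(V_t)\le\delta+\beta^3=\widetilde O(\beta^2)$. □

## 6 SGD

We prove Theorem 2 by comparing drift and noise, as in Ben Arous et al. [2021].

We use the following martingale bound. Let $\zeta_i$ be martingale differences that are $\widetilde O(1)$ w.o.p., and let $b_i$ be predictable weights bounded by $e^{\mathrm{poly}(p)}$. Then w.o.p., for all $t\le p^k$,
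$$\Big|\sum_{i<t}b_i\zeta_i\Big|\le\widetilde O(1)\Big(1+\sum_{i<t}b_i^2\Big)^{1/2}.\tag{10}$$
To see this, truncate and recenter $\zeta_i$. Then apply Azuma's inequality to the sum stopped before $\sum b_i^2$ exceeds $2^n$, and take a union bound over polynomially many $n$.

*Proof of Theorem 2.* Undo the projection by setting $\widetilde W_0=W_0$ and
$$\widetilde W_{t+1}=\widetilde W_t-\eta_tR_tG_t,\qquad R_t=\|\widetilde W_t\|_F/\sqrt m.$$
Then $W_t=\widetilde W_t/R_t$. Put
$$\omega_t=\eta_t^2R_t^2p/B\le R_t^2,\qquad\Omega_t=1+\sum_{i<t}\omega_i,\qquad R_t^*=\max_{i\le t}R_i.$$
Stop when $\max_j\|U^\top w_{j,t}\|$ first exceeds $\mu=\ell^{C_1}/\sqrt p$. Consider only times with $tB\le\mu^{-2(k-1)}$. The hidden constants below do not depend on $C_1$.

**Step 1 (Overlaps).** By Lemma 1 and $\alpha\le p^{-k}$, each row of $\mathbb E_iG_i$ has norm at most $C\mu^{k-1}$. By Cauchy–Schwarz, the accumulated drift of a row is at most
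$$C\mu^{k-1}\sum_{i<t}\eta_iR_i\le C\mu^{k-1}\sqrt{tB\,\Omega_t/p}\le C\sqrt{\Omega_t/p}.$$
The entries of $\sqrt B(G_i-\mathbb E_iG_i)U$ are $\widetilde O(1)$ w.o.p. Lemma 2(a) and (10) give
$$R_t\max_j\|U^\top w_{j,t}\|=\widetilde O\big(\sqrt{\Omega_t/p}\big).\tag{11}$$

**Step 2 (The norm grows with the noise).** Let $Y_i=B\|G_i\|_F^2/(mp)$, which is $\widetilde O(1)$ w.o.p. At least half of the rows of $W_i$ have norm at most $2$. For each such row, $\phi'(w_j^\top x)\ge c$ and $\|x\|^2\ge p/2$ outside an event whose probability can be made an arbitrarily small constant. Hence $\mathbb E_iY_i\ge c$.

Put $S_t=1+\sum_{i<t}\omega_iY_i$. By (10) and $\omega_i\le R_i^2$,
$$S_t\ge c\,\Omega_t-\widetilde O\big(R_t^*\sqrt{\Omega_t}\big).$$
Expanding the square gives $R_t^2=S_t-2\sum_{i<t}\eta_iR_i^2\langle W_i,G_i\rangle/m$. Since $\sqrt B\langle W_i,G_i-\mathbb E_iG_i\rangle/m=\widetilde O(1)$ w.o.p., the argument of Step 1 gives
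$$\max_{i\le t}|R_i^2-S_i|=\widetilde O\big(R_t^*\sqrt{\Omega_t/p}\big).$$

**Step 3 (Final rate).** The last two displays imply $\sqrt{\Omega_t}=\widetilde O(R_t^*)$. The error in the second is then $o((R_t^*)^2)$. Since $S_t$ is nondecreasing, $R_t\ge R_t^*/2$.

Now (11) gives $\max_j\|U^\top w_{j,t}\|=\widetilde O(p^{-1/2})$. For large $C_1$ this is less than $\mu$, so w.o.p. the process does not stop in the stated range. □

## 7 MUON

*Proof of Theorem 1.* We show that the noisy directions first separate from the bulk, and that the rescaling then amplifies them.

**Step 1 (Scalar dynamics).** For each $i\le r$, let
$$\dot d_i=\gamma d_i-\frac{\rho\,d_i}{\sqrt{\rho^2d_i^2+s^2(1+\kappa_i)}},\qquad d_i(0)=1.$$
Put $V(\tau)=V_0\big(I+U\operatorname{diag}(d_i(\tau)-1)U^\top\big)$. Since $V_0^\top V_0=I$, this path solves $\dot V=\gamma V-\Phi(\rho V)$. It also satisfies $\mathbf e^\top V(\tau)=0$.

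If $\kappa_i\le0$, then $0<d_i\le1$. If $\kappa_i>0$, then $d_i\ge1$ and
$$\gamma\ge\frac{\dot d_i}{d_i}\ge\frac\rho{\sqrt{\rho^2+s^2}}-\frac\rho{\sqrt{\rho^2+s^2(1+\kappa_i)}}\ge c\rho.$$
We can thus choose an integer $t_1<T$, with $\theta t_1\le C\rho^{-1}\log\ell$, such that
$$\ell^2\le d_i(\theta t_1)\le\ell^C\qquad\text{whenever }\kappa_i>0.$$
The exponent $C$ does not depend on $a$.

**Step 2 (The iterates follow the scalar dynamics).** Stop at $t_1$, or earlier if $\|V_t-V(\theta t)\|>\beta^{3/2}$ or a conclusion of Theorem 4 fails. Before stopping, $V_t$ is regular and $d(V_t)=\widetilde O(\beta^2)$.

Let $Y_t=V_t/Z_t$ and $Y(\tau)=e^{-\gamma\tau}V(\tau)$, and define
$$\Psi_\tau(Y)=e^{-\gamma\tau}\,\Phi\big(\rho e^{\gamma\tau}(I-\mathbf e\mathbf e^\top)Y\big).$$
Then $\dot Y=-\Psi_\tau(Y)$, and $\Psi_\tau$ is $C\rho$-Lipschitz. Theorems 3 and 4 give
$$\mathbb E_t[Y_{t+1}-Y_t]=-\theta\,\Psi_{\theta t}(Y_t)+\theta\,\widetilde O(\beta^2).$$
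The increments have norm at most $2\theta$, so the martingale part is $\widetilde O(\sqrt\theta)=\widetilde O(\beta^2)$. The Euler discretization error is $\widetilde O(\theta)$. Gronwall's inequality now gives, w.o.p.,
$$\|Y_t-Y(\theta t)\|\le e^{C\rho\theta t_1}\,\widetilde O(\beta^2)=\widetilde O(\beta^2).$$
Here $Z_t=\widetilde O(1)$, so $\|V_t-V(\theta t)\|=\widetilde O(\beta^2)$. For large $a$ this is less than $\beta^{3/2}$, and the process reaches $t_1$. Consequently,
$$V_{t_1}=V_0U_+D_+U_+^\top+O(1),\qquad D_+\succeq\ell^2I,$$
where $D_+$ is diagonal.

**Step 3 (Amplification).** Every Muon step has $\|Q_t\|\le1$. By (9) and Theorem 4,
$$\Big\|\frac{Z_{t_1}}{Z_T}V_T-V_{t_1}\Big\|\le\theta\sum_{t=t_1}^{T-1}\frac{Z_{t_1}}{Z_t}\le\frac C\gamma\le C\ell.$$
Put $\zeta=Z_T/Z_{t_1}$. Since $Z_T\asymp\beta^5\sqrt p$ and $Z_{t_1}=\widetilde O(1)$, we have $\zeta\ge\beta^6\sqrt p$. Moreover,
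$$V_T=\zeta\big(V_0U_+D_+U_+^\top+O(\ell)\big).$$

**Step 4 (Final rate).** It follows that
$$\sigma_{\min}(V_TU_+)\ge\zeta\ell^2/2,\qquad\|V_T(I-P_+)\|\le C\zeta\ell.$$
This proves (ii). For a unit vector $u\in\operatorname{im}(U_+)$,
$$\frac1m\sum_j(w_{j,T}^\top u)^2=\frac{\|V_Tu\|^2}p\ge\frac{\beta^{12}\ell^4}4\ge\ell^{-6a},$$
which proves (i). Finally, $T=O(\ell^2\beta^{-4})=O(\ell^{2a+2})$. □

## References

Anonymous. Separation in feature alignment between Muon and SGD. Working draft.

D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *Journal of Machine Learning Research*, 22, 2021.

G. Braun, H. Bao, W. Huang, and M. Imaizumi. Spectral gradient descent mitigates anisotropy-driven misalignment: A case study in phase retrieval. arXiv:2601.22652, 2026.

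X. Chen, B. Li, L. Wang, and P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.

A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1970.

K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

J. Kim, E. Nichani, D. Wu, A. Bietti, and J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554, 2026.

J. D. Lee, K. Oko, T. Suzuki, and D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. In *NeurIPS*, 2024.

R.-C. Li. New perturbation bounds for the unitary polar factor. *SIAM Journal on Matrix Analysis and Applications*, 16, 1995.

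I. Loshchilov and F. Hutter. Decoupled weight decay regularization. In *ICLR*, 2019.

M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics*, 19, 2019.

E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, and C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.

J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

K. C. Tsiolis, A. Mousavi-Hosseini, and M. A. Erdogdu. From information to generative exponent: Learning rate induces phase transitions in SGD. arXiv:2510.21020, 2025.
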